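# The Prediction Dimension of Hierarchical Classification Does Not Grow with the Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many real outputs a convex surrogate needs in order to be consistent for hierarchical classification. Labels are ancestor-closed sets in a tree or directed acyclic graph, and the target loss charges for each false positive and false negative node. The known consistent surrogates have a dimension that grows with the hierarchy. We show that the optimal dimension is governed instead by $k$, the largest number of mutually incomparable nodes in a single label. For trees we determine it up to a factor of two and an additive constant, using an explicit polyhedral (piecewise-linear convex) surrogate with a linear regret bound. In particular, four outputs suffice for the tree-distance loss on every tree, and $4k$ suffice for Hamming loss with $k$-sparse labels. For arbitrary acyclic graphs we show that the optimal dimension is polynomially related to $k$. Both results come from one principle: a single polyhedral loss can carry out a sequence of adaptively chosen quantile queries.

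## 1 Introduction

In many prediction tasks the classes are organized in a hierarchy, such as a topic taxonomy or an ontology of gene functions. A prediction is judged by the nodes on which it disagrees with the true label [4, 7]. Since this loss is discrete, one usually trains a model with $d$ real outputs on a convex surrogate and converts the outputs to a prediction with a link function. A hierarchy may have millions of nodes, while each label occupies only a few branches. It is therefore natural to ask how small $d$ can be if the surrogate is to remain consistent.

Ramaswamy and Agarwal [13] call the smallest such $d$ the *convex calibration dimension*, written $\mathrm{ccdim}$. Its order of growth is now known for several set-valued losses, including the $F_1$ and Jaccard losses [16, 17]. For hierarchical losses the known bounds are far apart. The general upper bound of [13] uses one output per node. For the tree-distance loss, Ramaswamy, Tewari and Agarwal [14] solve one abstention problem per level. With their binary-encoded surrogate [15], this takes $O(h\log n)$ outputs on a tree with $n$ nodes and height $h$. For $k$-sparse labels, Hsu et al. [11] use $O(k\log n)$ outputs, with an additional error when the conditional mean is not sparse. To our knowledge, it has remained open whether the dimension must grow with the hierarchy.

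We show that it need not. Let $\ell$ be the loss that weights false positives by $\tau$ and false negatives by $1-\tau$ (§2.1). The *width* of a label is the largest number of mutually incomparable nodes in it. Our first result concerns forests.

**Theorem 1.** *Let the hierarchy be a forest with $\lambda$ leaves, and let the labels be all ancestor-closed sets of width at most $k$. Then*
$$\min\{\lambda,\lceil k/\tau\rceil-1\}\;\le\;\mathrm{ccdim}(\ell)\;\le\;\min\{\lambda,\,2\lfloor k/\tau\rfloor\}.$$

The surrogate, given in §3, spends half of its outputs locating a few root paths and the other half deciding how far to descend along each. It relies on a depth-first tour in which every subtree is an interval. No such tour exists in general once nodes have several parents. Even so, the size and depth of the hierarchy remain irrelevant.

**Theorem 2.** *For every hierarchy and every family of labels of width at most $k$, the loss $\ell$ has a calibrated polyhedral surrogate of dimension $O(k^9/\tau^4)$, with an absolute constant. If the family contains a label of width $k$ and all of its ancestor-closed subsets, then $\mathrm{ccdim}(\ell)\ge k$.*

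To prove Theorem 2, we show in §4 how to turn an adaptive search into a polyhedral loss, and we design the search in §5. The lower bounds appear in §6. There we also show that low dimension has an unavoidable cost in the constant of the regret bound. In §7 we apply the results to tree distance, sparse multi-label classification, phylogenetic trees and median graphs.

## 2 Setting

We first define the target loss, and then recall the facts about calibration and quantiles that the proofs use.

### 2.1 Hierarchies and Losses

A *hierarchy* is a partially ordered set $P$ of $n\ge1$ nodes. We read $u\le v$ as "$u$ is an ancestor of $v$". Write ${\downarrow}A=\{u: u\le v\text{ for some }v\in A\}$, and call $A$ *closed* if $A={\downarrow}A$. The *width* of a set is the size of its largest antichain. The hierarchy is a *forest* if the ancestors of each node form a chain.

The label space $\mathcal Y$ is a nonempty family of closed sets of width at most $k$, where $k\ge1$. A report is any closed set $R$. Given weights $c_v>0$ and $\tau\in(0,1)$, the target loss is
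$$\ell(R)_y=\tau\sum_{v\in R\setminus y}c_v+(1-\tau)\sum_{v\in y\setminus R}c_v .$$
Let $C=\sum_v c_v$. For a distribution $p$ on $\mathcal Y$, let $Y\sim p$ and $\mu(v)=\Pr[v\in Y]$. Note that $u\le v$ implies $\mu(u)\ge\mu(v)$. We call $v$ *heavy* if $\mu(v)\ge\tau$.

Including $v$ in the report changes the expected loss by $c_v(\tau-\mu(v))$. The heavy nodes therefore form an optimal report, and the regret of $R$ is
$$\mathrm{reg}_\ell(R,p)=\sum_{v\in R}c_v(\tau-\mu(v))_+ +\sum_{v\notin R}c_v(\mu(v)-\tau)_+ .$$
For any $R\subseteq P$, let $\mathrm{err}(R)$ be the largest of the numbers $(\tau-\mu(v))_+$ for $v\in R$ and $(\mu(v)-\tau)_+$ for $v\notin R$. A closed set $R$ has regret at most $C\cdot\mathrm{err}(R)$.

Sometimes the report must itself be a label. We say $\mathcal Y$ is *pairwise determined* if a closed set is a label whenever every two of its nodes, possibly equal, lie in a common label. In particular, the empty set is then a label.

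**Lemma 1.** *For every $R\subseteq P$ we have $\mathrm{err}({\downarrow}R)\le\mathrm{err}(R)$. If $\tau=1/2$ and $\mathcal Y$ is pairwise determined, then every inclusion-maximal label $R'\subseteq{\downarrow}R$ also has $\mathrm{err}(R')\le\mathrm{err}(R)$.*

*Proof.* If $u\le v\in R$ then $\tau-\mu(u)\le\tau-\mu(v)$, which gives the first claim.

For the second, we need only consider nodes $v\in{\downarrow}R\setminus R'$ with $\mu(v)>1/2$. By maximality, the closed set $R'\cup{\downarrow}\{v\}$ is not a label, so two of its nodes lie in no common label. Each of $R'$ and ${\downarrow}\{v\}$ is contained in a label. The two nodes are thus some $u\in R'$ and some $v'\le v$. Then $\mu(u)+\mu(v)\le\mu(u)+\mu(v')\le1$, and so $\mu(v)-\frac12\le\frac12-\mu(u)\le\mathrm{err}(R)$. ∎

All of our upper bounds work by producing a set with small $\mathrm{err}$. Under the hypotheses of the second claim, they therefore remain valid when reports are restricted to $\mathcal Y$.

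### 2.2 Calibration and Prediction Dimension

A *convex surrogate* of dimension $d$ is a map $L:U\to\mathbb R_+^{\mathcal Y}$ on a convex set $U\subseteq\mathbb R^d$, with each $L(\cdot)_y$ convex. It is *polyhedral* if $U=\mathbb R^d$ and each $L(\cdot)_y$ is a maximum of finitely many affine functions. Its regret is
$$\mathrm{reg}_L(x,p)=\mathbb E L(x)_Y-\inf_{x'}\mathbb E L(x')_Y.$$
A *link* $\psi$ maps $U$ to reports. The pair $(L,\psi)$ is *calibrated* if, for each $p$, the regret $\mathrm{reg}_L(x,p)$ is bounded away from zero over those $x$ for which $\psi(x)$ is suboptimal. Calibration is equivalent to statistical consistency [13]. We write $\mathrm{ccdim}(\ell)$ for the least dimension of a calibrated convex surrogate.

We use two published results, both valid for any loss with finitely many labels and reports.

**Fact 1** (Finocchiaro, Frongillo and Waggoner [10, Theorems 7 and 8]). *Let $L$ be polyhedral. Suppose some link sends, for every $p$, every minimizer of $\mathbb E L(\cdot)_Y$ to an optimal report. Then there are a calibrated link $\psi$ and a constant $c$ with $\mathrm{reg}_\ell(\psi(x),p)\le c\,\mathrm{reg}_L(x,p)$ for all $x$ and $p$.*

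**Fact 2** (Ramaswamy and Agarwal [13]). *Let $Q$ be the set of distributions at which a given report is optimal, and let $p\in Q$. Let $\nu$ be the dimension of the space of directions $z$ with $p\pm\xi z\in Q$ for some $\xi>0$. Then $\mathrm{ccdim}(\ell)\ge|\mathrm{supp}(p)|-\nu-1$.*

### 2.3 Quantiles

For $\alpha\in(0,1)$, the pinball loss [12] is $\rho_\alpha(z)=\max\{\alpha z,(\alpha-1)z\}$. For a finitely supported random variable $X$, the convex function $x\mapsto\mathbb E\rho_\alpha(X-x)$ has left derivative $\Pr[X<x]-\alpha$ and right derivative $\Pr[X\le x]-\alpha$. We call $x$ an *$\epsilon$-approximate $\alpha$-quantile* of $X$ if
$$\Pr[X<x]\le\alpha+\epsilon\qquad\text{and}\qquad\Pr[X\le x]\ge\alpha-\epsilon,$$
and an *exact* one if $\epsilon=0$. One exact quantile decides a whole chain, however long it is.

**Lemma 2.** *Let $K=\{v_1<\dots<v_h\}$ be a chain, and let $t$ be an exact $(1-\tau)$-quantile of $|Y\cap K|$. Then $\mu(v_i)\ge\tau$ for $i\le t$, and $\mu(v_i)\le\tau$ for $i>t$.*

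*Proof.* Labels are closed, so $\mu(v_i)=\Pr[|Y\cap K|\ge i]$. The claim follows from $\Pr[|Y\cap K|\ge t]\ge\tau\ge\Pr[|Y\cap K|>t]$. ∎

## 3 An Explicit Surrogate for Forests

In this section we prove the upper bound of Theorem 1. A forest is covered by its $\lambda$ root-to-leaf chains $K_j$. By Lemmas 1 and 2 and Fact 1, the loss $\sum_j\rho_{1-\tau}(|y\cap K_j|-t_j)$ has a calibrated link, so $\mathrm{ccdim}(\ell)\le\lambda$. To use fewer outputs, we let the surrogate choose which chains to examine.

Join the roots of the forest to a virtual root. Starting there, traverse the resulting tree depth-first at unit speed during the time interval $[0,2n]$. Let $I_v=[s_v,e_v]$, where $s_v$ and $e_v$ are the first and last times at which the tour is at $v$. Define
$$\chi_v(x)=(1-\mathrm{dist}(x,I_v))_+,\qquad W_y(x)=\sum_{v\in y}\chi_v(x).$$
Thus $W_y(x)$ measures how much of the root path to the tour's position at time $x$ lies in $y$. The tour crosses one edge at a time, so $W_y$ is $1$-Lipschitz with breakpoints in $\{0,\dots,2n\}$.

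If $\chi_v(x)>0$, then $\chi_u(x)=1$ for all $u<v$, and $\chi_u(x)=0$ for all $u$ incomparable with $v$. Write $h_v=|{\downarrow}\{v\}|$ for the depth of $v$. Whenever $\chi_v(x)\ge\frac12$, it follows that
$$v\in y\;\Rightarrow\; W_y(x)\ge h_v-\tfrac12,\qquad v\notin y\;\Rightarrow\; W_y(x)\le h_v-1. \tag{1}$$

Finally, let $a_1(y),\dots,a_k(y)$ list the times $s_v$ of the maximal nodes of $y$, padded with zeros. If $v\in y$, then some $a_i(y)$ lies in $I_v$.

**Construction 1.** Let $m=\lfloor k/\tau\rfloor$ and $\alpha_j=j/(m+1)$ for $j\in[m]$. Set
$$\gamma=\frac12\Big(\frac\tau k-\frac1{m+1}\Big)>0,\qquad \eta=\frac{\gamma}{4n+4},\qquad \Omega(x)=\sum_{i=0}^{2n}|x-i| .$$
For $x,t\in\mathbb R^m$, define
$$L(x,t)_y=\sum_{j=1}^m\Big[\frac1k\sum_{i=1}^k\rho_{\alpha_j}(a_i(y)-x_j)+\eta\,\rho_{1-\tau}(W_y(x_j)-t_j)+\eta\,\Omega(x_j)\Big].$$
Say that $j$ *tests* $v$ if $\chi_v(x_j)\ge\frac12$. Let $R$ be the set of nodes $v$ that are tested by some $j$ with $t_j\ge h_v-\frac34$. The link is $\psi(x,t)={\downarrow}R$.

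The middle term of $L$ is not convex in $x_j$. The last term restores convexity, and it is too small to move the quantiles off the subtrees they must find.

**Proposition 1.** *The loss $L$ is polyhedral, and for all $x,t,p$,*
$$\mathrm{reg}_\ell(\psi(x,t),p)\le\frac{16(n+1)C}{\gamma}\,\mathrm{reg}_L((x,t),p).$$

*Proof.* We have
$$\rho_{1-\tau}(W_y(x_j)-t_j)+\Omega(x_j)=\max_{\sigma\in\{1-\tau,\,-\tau\}}\big[\sigma W_y(x_j)+\Omega(x_j)-\sigma t_j\big].$$
At each point of $\{0,\dots,2n\}$, the slope of $\sigma W_y$ drops by at most $2$ and the slope of $\Omega$ rises by $2$. Each bracket is therefore convex, and $L$ is polyhedral.

Let $\Delta$ be the surrogate regret. By Lemma 1 it suffices to show that $\mathrm{err}(R)\le4\Delta/\eta$. If $j$ tests $v$, then by (1) the convex function $t_j\mapsto\mathbb E\rho_{1-\tau}(W_Y(x_j)-t_j)$ has slope $\tau-\mu(v)$ on $(h_v-1,h_v-\frac12)$. There are three ways for $v$ to contribute to $\mathrm{err}(R)$.

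First, suppose $v\in R$ and $\mu(v)<\tau$. Some $j$ tests $v$ and has $t_j\ge h_v-\frac34$. Decreasing $t_j$ by $\frac14$ lowers the expected loss by at least $\eta(\tau-\mu(v))/4$.

Second, suppose $v\notin R$, $\mu(v)>\tau$, and some $j$ tests $v$. Then $t_j<h_v-\frac34$. Increasing $t_j$ by $\frac14$ lowers the expected loss by at least $\eta(\mu(v)-\tau)/4$.

Third, suppose $\mu(v)>\tau$ and no $j$ tests $v$. Let $X=a_J(Y)$ with $J$ uniform on $[k]$ and independent of $Y$, and let $q=\Pr[X<s_v]$. Since $\Pr[X\in I_v]\ge\tau/k$, the interval $[q+\gamma,\,q+\tau/k-\gamma]$ lies in $(0,1)$. Its length is $1/(m+1)$, so it contains some $\alpha_j$. The function $\mathbb E\rho_{\alpha_j}(X-x_j)$ then has slope at most $-\gamma$ to the left of $I_v$ and at least $\gamma$ to the right. The other terms involving $x_j$ have total Lipschitz constant at most $\eta(2n+2)=\gamma/2$. As $\mathrm{dist}(x_j,I_v)>\frac12$, moving $x_j$ by $\frac12$ toward $I_v$ lowers the expected loss by at least $\gamma/4\ge\eta/4$.

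In every case $\Delta\ge\eta|\mu(v)-\tau|/4$. ∎

A linear regret bound implies calibration, since there are finitely many reports. This proves the upper bound of Theorem 1.

The combinatorial ingredients here are familiar. Quantile summaries are a standard way to find frequent items in a stream [6], and the nodes we seek are related to hierarchical heavy hitters [5]. It is also folklore that a median in depth-first order lies below a median of the tree. What Construction 1 adds is a single convex loss that both finds a path and decides its nodes exactly.

## 4 Quantile Programs and Polyhedral Losses

Construction 1 makes two rounds of queries, the second depending on the first. General hierarchies will require many rounds, so we now develop this idea in general. We abbreviate "continuous with finitely many affine pieces" to PL. Sums, scalar multiples, finite maxima and finite minima of PL functions are PL. We write $\mathrm{clip}(z)=\min\{1,z_+\}$.

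### 4.1 From Programs to Losses

**Definition 1** (Quantile program). A *program* of length $d$ consists of levels $\alpha_1,\dots,\alpha_d\in(0,1)$ and PL functions $a_{i,y,j}:\mathbb R^{i-1}\to[0,n]$, for $i\in[d]$, $y\in\mathcal Y$ and $j\in[k]$. A point $x\in\mathbb R^d$ is an *$\epsilon$-run* at $p$ if each $x_i$ is an $\epsilon$-approximate $\alpha_i$-quantile of
$$X_i=a_{i,Y,J}(x_1,\dots,x_{i-1}),$$
where $J$ is uniform on $[k]$ and independent of $Y$. Coordinate $i$ is *terminal* if none of the functions depends on $x_i$.

**Proposition 2.** *For every program of length $d$ and every $\epsilon>0$, there is a polyhedral loss $L$ on $\mathbb R^d$ with the following property. For every $p$, every minimizer of $\mathbb E L(\cdot)_Y$ is an $\epsilon$-run at $p$ whose terminal coordinates are exact quantiles.*

*Proof.* Any PL function $a$ can be written as $a^+-a^-$, where $a^\pm$ are nonnegative convex PL functions of the same variables. To see this, take $a^-$ to be a large multiple of $1+\|x\|_1+\sum_H\mathrm{dist}(x,H)$, where $H$ ranges over the hyperplanes along which $a$ bends.

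For $a=a_{i,y,j}$, the function $\rho_{\alpha_i}(a-x_i)+a^++a^-$ equals
$$\max_{\sigma\in\{\alpha_i,\,\alpha_i-1\}}\big[(1+\sigma)a^++(1-\sigma)a^--\sigma x_i\big].$$
It is therefore convex, PL and nonnegative. Let $F_{i,y}$ be its average over $j\in[k]$. Let $\Lambda$ bound the Lipschitz constants of all $F_{i,y}$ in each coordinate. Choose $\eta\in(0,1)$ with $\Lambda\eta/(1-\eta)\le\epsilon$, and set
$$L(x)_y=\sum_{i=1}^d\eta^iF_{i,y}(x).$$

Consider the expected loss as a function of $x_i$ alone. The terms before the $i$th are constant. The $i$th term has left and right derivatives $\eta^i(\Pr[X_i<x_i]-\alpha_i)$ and $\eta^i(\Pr[X_i\le x_i]-\alpha_i)$. The later terms are together $\eta^i\epsilon$-Lipschitz, and they are constant if $i$ is terminal. At a minimizer, the total left derivative is nonpositive and the total right derivative is nonnegative, which is the claim. ∎

### 4.2 Iterating a Program

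Later queries must depend continuously on earlier answers, whereas our search will make discrete choices. An answer may fall between two choices, and following both would double the length in every round. We avoid this doubling by merging the choices and then rounding the result to a bounded number of candidates. For the rest of this section, fix $\epsilon$ and call an $\epsilon$-run simply a run.

**Definition 2** (Scored program). A *scored program* is a program together with PL scores $g_A:\mathbb R^d\to[0,1]$, one for each $A\subseteq P$. It *finds* a family $\mathcal G$ of subsets of $P$ at $p$ if, on every run at $p$, some score equals $1$ and every set with a positive score belongs to $\mathcal G$.

Any fixed map can be applied to the output of a scored program. One gives each image the largest score among its preimages, with the convention that an empty maximum is $0$.

A set $V\subseteq P$ is *order-convex* if $u\le v\le u'$ and $u,u'\in V$ imply $v\in V$. A family of subsets of $V$ is *monotone in $V$* if it is closed under taking supersets within $V$.

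**Lemma 3.** *For each $p$, let $V(p)$ be order-convex of width at most $w$, and let $\mathcal G(p)$ be monotone in $V(p)$. Suppose a scored program finds $\mathcal G(p)$ at every $p$. Then there are PL functions $g_{b,A}:\mathbb R^d\to[0,1]$, for $b\in[2w+1]$ and $A\subseteq P$, such that:*

1. *for each $b$ and $x$, at most one $A$ has $g_{b,A}(x)>0$;*
2. *on every run at $p$, some $g_{b,A}$ equals $1$, and $g_{b,A}>0$ implies $A\in\mathcal G(p)$.*

*Proof.* All quantities below are PL functions of $x$. Define
$$h(v)=\max_{A\ni v}g_A,\qquad f(v)=\max_{u\ge v}h(u),$$
$$\phi(v)=\tfrac12+\sum_{u\ge v}f(u)-\sum_{u\le v}(1-f(u)).$$
The function $f$ is nonincreasing along the order. Hence $f(v)=1$ gives $\phi(v)\ge\frac32$, and $f(v)=0$ gives $\phi(v)\le-\frac12$. Moreover, $v<v'$ gives
$$\phi(v)-\phi(v')\ge f(v)+1-f(v')\ge1 .$$
The nodes with $\phi(v)\in(0,1)$ therefore form an antichain. Define $f'$ and $\phi'$ in the same way with the order reversed, and let $z(v)=\mathrm{clip}(\min\{\phi(v),\phi'(v)\})$.

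Consider a run at $p$. Some $A_0\in\mathcal G(p)$ has score $1$, so $z=1$ on $A_0$. If $z(v)>0$, then $f(v)$ and $f'(v)$ are both positive. In that case $v$ lies between two nodes of $V(p)$, and so $v\in V(p)$. The nodes with $0<z(v)<1$ thus lie in two antichains of $V(p)$, and there are at most $2w$ of them.

Let $B=2w+1$ and $m_b=(b-\frac12)/B$. Let $\sigma_A(v)=1$ for $v\in A$ and $\sigma_A(v)=-1$ otherwise. Define
$$g_{b,A}=\mathrm{clip}\Big(2B\min_{v\in P}\sigma_A(v)\,(z(v)-m_b)\Big).$$
This is positive only if $A=\{v:z(v)>m_b\}$, which gives (1). On a run at $p$, such a set satisfies $A_0\subseteq A\subseteq V(p)$, so it belongs to $\mathcal G(p)$. Finally, one of the $B$ disjoint intervals $(\frac{b-1}B,\frac bB)$ contains no value of $z$. For this $b$ and $A=\{v:z(v)>m_b\}$, we have $g_{b,A}=1$. ∎

The last step, which tries more thresholds than there are ambiguous values, is a standard device. Related rounding arguments appear in work on list-replicable algorithms [8]. The order structure is what keeps the number of ambiguous values from growing between rounds.

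**Construction 2** (Branching). Take a program with functions $g_{b,A}$ as in Lemma 3. Let $\Pi_A$, for $A\subseteq P$, be programs with a common length and common levels. For each $b\in[2w+1]$, append a block of coordinates $x^{(b)}$ with those levels and with the functions
$$\max_A\;\min\big\{a^A_{i,y,j}(x^{(b)}_1,\dots,x^{(b)}_{i-1}),\;2n\,g_{b,A}(x)\big\},$$
where $a^A_{i,y,j}$ are the functions of $\Pi_A$.

When $g_{b,A}(x)\ge\frac12$, these functions coincide with those of $\Pi_A$, by Lemma 3(1). On a run of the extended program, $x^{(b)}$ is then a run of $\Pi_A$.

**Lemma 4.** *For each $p$, let $V(p)$ be order-convex of width at most $w$. Let $\mathcal G_0(p),\dots,\mathcal G_T(p)$ be monotone in $V(p)$, with $\emptyset\in\mathcal G_0(p)$. Let $\Pi_A$, for $A\subseteq P$, be scored programs with common length $d$ and common levels. Suppose that, for each $s\in[T]$, $\Pi_A$ finds $\mathcal G_s(p)$ at $p$ whenever $A\in\mathcal G_{s-1}(p)$.*

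*Then a scored program of length $T(2w+1)d$ finds $\mathcal G_T(p)$ at every $p$. Its levels are the common levels, repeated.*

*Proof.* The program of length zero that gives score $1$ to $\emptyset$ and score $0$ to all other sets finds $\mathcal G_0(p)$. Given a program that finds $\mathcal G_{s-1}(p)$ at every $p$, apply Lemma 3 and Construction 2. Writing $g^A_{A'}$ for the scores of $\Pi_A$, give $A'$ the score
$$\max_{b,A}\;\min\big\{(2g_{b,A}(x)-1)_+,\;g^A_{A'}(x^{(b)})\big\}.$$

Suppose this is positive on a run at $p$, as witnessed by $(b,A)$. Then $A\in\mathcal G_{s-1}(p)$ and $x^{(b)}$ is a run of $\Pi_A$, so $A'\in\mathcal G_s(p)$. Taking $(b,A)$ with $g_{b,A}=1$ shows that some score equals $1$. Each of the $T$ steps adds $(2w+1)d$ coordinates. ∎

## 5 Consistent Surrogates for General Hierarchies

We now prove the upper bound of Theorem 2. The plan is to find a set of moderately likely nodes whose ancestors include every heavy node, and then to apply Lemma 2. Fix
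$$N=\lfloor 3k^2/\tau\rfloor+1,\qquad \epsilon=\frac1{4N},\qquad \delta=\frac k{2N},\qquad \beta=\frac{3k}N,\qquad w=2N .$$
Note that $k\beta<\tau$. Call $v$ *frequent* if $\mu(v)\ge\delta$. Every antichain $B$ satisfies $\sum_{v\in B}\mu(v)=\mathbb E|Y\cap B|\le k$. The frequent nodes therefore have width at most $k/\delta=w$.

### 5.1 Finding a Deep Frequent Node

Fix an order-convex set $S\subseteq P$. For $v\in S$, let the *rank* $r(v)$ be the largest size of a chain in $S$ ending at $v$. Nodes of equal rank are incomparable, so a label has at most $k$ nodes of each rank. For $A\subseteq S$, let $\theta(A)=1+\max_{v\in A}r(v)$, with $\theta(\emptyset)=1$.

For each node $v$ of rank greater than one, choose a parent $u<v$ in $S$ with $r(u)=r(v)-1$. Attach the nodes of rank one to a virtual root of rank zero. This gives a tree, in which we write $T_v$ for the subtree at $v$. Number the nodes $0,\dots,|S|$ in preorder, so that each $T_v$ is an interval of integers.

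For an integer $\theta\ge1$, define the *$\theta$-marks* of a label $y$ as follows. For each $u\in y\cap S$ of rank $\theta$, mark one node of largest rank in $y\cap T_u$. There are at most $k$ marks. If $r(v)\ge\theta$, then $T_v$ contains at most one of them, and it contains one only if $v\in y$.

**Lemma 5.** *For each $\theta\ge1$ there is a scored program of length $N-1$, with levels $1/N,\dots,(N-1)/N$, that finds at every $p$ the family of sets $D\subseteq S$ such that:*

1. *every node of $D$ is frequent;*
2. *every $v\in S$ with $r(v)\ge\max\{\theta,\theta(D)\}$ has $\Pr[Y\text{ has a }\theta\text{-mark in }T_v]<\beta$.*

*Proof.* In every coordinate, use as constant functions the preorder numbers of the $\theta$-marks, padded with zeros. All coordinates are then approximate quantiles of one integer variable $X$. For $r(v)\ge\theta$ we have
$$k\Pr[X\in T_v]=\Pr[Y\text{ has a }\theta\text{-mark in }T_v]\le\mu(v). \tag{2}$$

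Give each tuple $(z_1,\dots,z_{N-1})\in\{0,\dots,|S|\}^{N-1}$ the score $\min_j\mathrm{clip}(2-2|x_j-z_j|)$. On a run, each $x_j$ lies in $[0,|S|]$ because $\epsilon<1/N$, so a nearest integer tuple has score $1$. A positive score means that $|x_j-z_j|<1$ for all $j$. Since $X$ is an integer, each $z_j$ is then itself an $\epsilon$-approximate $(j/N)$-quantile.

Let $u_j$ be the lowest common ancestor of $z_j$ and $z_{j+1}$ in the tree. Map the tuple to $D=\{u_j:r(u_j)\ge\theta\}$. We check both properties for a tuple with positive score.

The interval $T_{u_j}$ contains $z_j$ and $z_{j+1}$, so
$$\Pr[X\in T_{u_j}]\ge\Pr[X\le z_{j+1}]-\Pr[X<z_j]\ge\frac1N-2\epsilon=\frac1{2N}.$$
By (2), every node of $D$ is frequent.

Next suppose that $r(v)\ge\theta$ and $\Pr[X\in T_v]\ge3/N$. Let $q=\Pr[X<\min T_v]$. The open interval $(q+\epsilon,\,q+3/N-\epsilon)$ lies in $(0,1)$ and has length greater than $2/N$. It thus contains two consecutive levels $j/N$ and $(j+1)/N$. The quantile inequalities force $z_j,z_{j+1}\in T_v$. Hence $u_j\in T_v$, so $u_j\in D$ and $r(v)<\theta(D)$. Together with (2), this gives the second property. ∎

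A label containing a heavy node $v$ may place its mark on a branch that leads away from $v$. Any such branch reaches the rank of $v$, however, and the label has only $k$ nodes of that rank. The next lemma uses this observation to finish in $k$ rounds, regardless of the depth of $S$.

**Lemma 6.** *There is a scored program of length $k(2w+1)(N-1)$, with levels independent of $S$, that finds at every $p$ the family of sets $A\subseteq S$ of frequent nodes such that $r(v)<\theta(A)$ for every heavy $v\in S$.*

*Proof.* For $v\in S$ and $1\le\theta\le r(v)$, let $v_\theta$ be the tree ancestor of $v$ of rank $\theta$. Let $M_\theta(y,v)$ be the number of nodes of rank $r(v)$ in $y\cap T_{v_\theta}$. This number is at most $k$ and is nonincreasing in $\theta$. It is at least $1$ when $v\in y$.

Let $V(p)$ be the set of frequent nodes of $S$, which is order-convex of width at most $w$. For $0\le s\le k$, let $\mathcal G_s(p)$ consist of those $A\subseteq V(p)$ such that every heavy $v\in S$ with $r(v)\ge\theta(A)$ satisfies
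$$\Pr\big[v\in Y\text{ and }M_{\theta(A)}(Y,v)>k-s\big]\le s\beta. \tag{3}$$
These families are monotone in $V(p)$, and $\emptyset\in\mathcal G_0(p)$. For $s=k$, inequality (3) would say $\mu(v)\le k\beta<\tau$, which no heavy node satisfies. Members of $\mathcal G_k(p)$ therefore have the required property.

Let $\Pi_A$ be the program of Lemma 5 with $\theta=\theta(A\cap S)$, with its output $D$ mapped to $A'=A\cup D$. Suppose $A\in\mathcal G_{s-1}(p)$. We show that $A'\in\mathcal G_s(p)$. By Lemma 5(1), $A'\subseteq V(p)$.

Let $\theta'=\theta(A')=\max\{\theta,\theta(D)\}$, and let $v\in S$ be heavy with $r(v)\ge\theta'$. A label $y$ containing $v$ has a $\theta$-mark in $T_{v_\theta}$ of rank at least $r(v)$. Suppose this mark lies outside $T_{v_{\theta'}}$. Then its tree ancestor of rank $r(v)$ lies in $y\cap T_{v_\theta}$ but not in $T_{v_{\theta'}}$. It follows that
$$M_{\theta'}(y,v)\le M_\theta(y,v)-1.$$
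By Lemma 5(2), $Y$ has a $\theta$-mark inside $T_{v_{\theta'}}$ with probability less than $\beta$. Hence
$$\Pr[v\in Y,\;M_{\theta'}(Y,v)>k-s]\;\le\;\Pr[v\in Y,\;M_{\theta}(Y,v)>k-s+1]+\beta\;\le\; s\beta .$$
Thus $A'\in\mathcal G_s(p)$, and Lemma 4 with $T=k$ completes the proof. ∎

### 5.2 Covering the Heavy Nodes

We now apply Lemma 6 repeatedly, each time to the nodes that are incomparable with everything found so far. From here on, let $V(p)$ be the set of frequent nodes that have no heavy strict descendant. This set is order-convex, because the first condition passes to ancestors and the second passes to descendants. Its width is at most $w$. Define
$$\mathcal G(p)=\{A\subseteq V(p):\ {\downarrow}A\text{ contains every heavy node}\}.$$

**Lemma 7.** *A scored program of length $k(w+1)(2w+1)^2(N-1)$ finds $\mathcal G(p)$ at every $p$.*

*Proof.* Let $\mathcal G_s(p)$ consist of $\mathcal G(p)$ together with all subsets of $V(p)$ of width at least $s$. These families are monotone in $V(p)$. We have $\emptyset\in\mathcal G_0(p)$ and $\mathcal G_{w+1}(p)=\mathcal G(p)$.

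Given $A\subseteq P$, let $S$ be the set of nodes incomparable with every node of $A$. This set is order-convex. Let $\Pi_A$ be the program of Lemma 6 for $S$, with its output $D$ mapped as follows. If $D=\emptyset$, return $A$. Otherwise return $A\cup\{u\}$, where $u$ is a node of largest rank in $D$.

Suppose $A\in\mathcal G_{s-1}(p)$. If $D=\emptyset$, then $S$ has no heavy node. Every heavy node is then comparable with some $a\in A$. It cannot be a strict descendant of $a$, so it lies in ${\downarrow}A$. Hence $A\in\mathcal G(p)$.

Otherwise, $u$ is frequent and has no heavy strict descendant in $S$. Consider a node $v>u$ outside $S$, which is comparable with some $a\in A$. We cannot have $v\le a$, since $u\in S$. So $v>a$, and $v$ is not heavy. This shows that $u\in V(p)$. As $u$ is incomparable with all of $A$, adding it increases the width by one. Thus $A\cup\{u\}\in\mathcal G_s(p)$.

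Lemma 4 with $T=w+1$ now gives the result. ∎

*Proof of the upper bound in Theorem 2.* If $A\in\mathcal G(p)$, then all nodes of ${\downarrow}A$ are frequent, so ${\downarrow}A$ has width at most $w$. For each $A$ such that ${\downarrow}A$ has width at most $w$, use Dilworth's theorem to partition ${\downarrow}A$ into $w$ possibly empty chains $K^A_1,\dots,K^A_w$. For all other $A$, take the chains to be empty.

Let $\Pi_A$ be the program of length $w$ whose levels all equal $1-\tau$ and whose functions are the constants $a_{i,y,j}=|y\cap K_i^A|$. Apply Lemma 3 and Construction 2 to the program of Lemma 7, with these $\Pi_A$. The appended coordinates are terminal. The total length is
$$d=k(w+1)(2w+1)^2(N-1)+w(2w+1)=O(kN^4)=O(k^9/\tau^4).$$
Let $L$ be the polyhedral loss that Proposition 2 gives for this program.

We define a link as follows. Given a point of $\mathbb R^d$, choose a pair $(b,A)$ with $g_{b,A}=1$, and report $\emptyset$ if there is none. Let $R$ contain the $j$th node of $K_i^A$ whenever $j\le x^{(b)}_i$, and report ${\downarrow}R$.

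Suppose the point minimizes the expected loss at $p$. It is then a run at $p$, so the pair $(b,A)$ exists and $A\in\mathcal G(p)$. Each $x_i^{(b)}$ is an exact $(1-\tau)$-quantile of $|Y\cap K^A_i|$. By Lemma 2, the nodes of ${\downarrow}A$ contribute nothing to $\mathrm{err}(R)$. The remaining nodes are not heavy, so they contribute nothing either. By Lemma 1 the report is optimal, and Fact 1 supplies a calibrated link with a linear regret bound. ∎

## 6 Lower Bounds

We first complete Theorems 1 and 2 by exhibiting distributions at which many independent decisions are tied.

*Proof of the lower bounds in Theorems 1 and 2.* In each case we choose an antichain $B$ of size $m$ and a random subset $B'\subseteq B$. The subset will contain each $b\in B$ with probability $\tau$. It will also equal the empty set, and each singleton, with positive probability. Let $I={\downarrow}B\setminus B$, which is closed.

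For Theorem 1, let $B$ consist of $m=\min\{\lambda,\lceil k/\tau\rceil-1\}$ leaves. Since $m\tau<k$, the vector $(\tau,\dots,\tau)$ lies in the interior of $\{z\in[0,1]^m:\sum_i z_i\le k\}$. The vertices of this polytope are the indicator vectors of sets of size at most $k$, and an interior point is a mixture of all of them with positive weights. Draw $B'$ from such a mixture and let $Y={\downarrow}B'$.

For Theorem 2, let $B$ be an antichain of size $m=k$ in the given label. Include its nodes in $B'$ independently with probability $\tau$, and let $Y=I\cup B'$.

In both cases $\mu\ge\tau$ on $I$, $\mu=\tau$ on $B$, and $\mu=0$ elsewhere. So $I$ and all the sets $I\cup\{b\}$ are optimal reports. Apply Fact 2 to the report $I$. A direction that is feasible with both signs is supported on $\mathrm{supp}(p)$. It is also orthogonal to the all-ones vector and to the $m$ vectors
$$\ell(I\cup\{b\})_y-\ell(I)_y=c_b\,(\tau-\mathbf 1\{b\in y\}).$$
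These $m+1$ vectors are linearly independent on $\mathrm{supp}(p)$, as one sees by evaluating them at $B'=\emptyset$ and at the singletons. Thus $\nu\le|\mathrm{supp}(p)|-m-1$, and $\mathrm{ccdim}(\ell)\ge m$. ∎

The reports used for Theorem 2 are labels, so that bound also holds when reports are restricted to $\mathcal Y$.

The size of the hierarchy has disappeared from the dimension, but it still appears in the constant of Proposition 1. A volume argument shows that this cannot be avoided once the scale of the surrogate is fixed.

**Proposition 3.** *Let $|\mathcal Y|\ge2$ and $\kappa=\min\{\tau,1-\tau\}\min_vc_v$. Let $L$ be a convex surrogate of dimension $d$ with values in $[0,H]$. If some link satisfies $\mathrm{reg}_\ell(\psi(x),p)\le c\,\mathrm{reg}_L(x,p)$ for all $x$ and $p$, then $cH\ge\kappa|\mathcal Y|^{1/d}$.*

*Proof.* Take any $s\in(0,1]$ with $csH<\kappa$, and choose $\xi>0$ with $c(\xi+sH)<\kappa$. For each label $y$, let $x_y$ minimize $L(\cdot)_y$ to within $\xi$. Let $K$ be the convex hull of these points.

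By convexity, every point of $K_y=(1-s)x_y+sK$ has surrogate regret at most $\xi+sH$ at the point mass on $y$. Every report other than $y$ has target regret at least $\kappa$ there. Hence $\psi=y$ on $K_y$, and the sets $K_y\subseteq K$ are disjoint. Comparing volumes in the affine hull of $K$ gives $|\mathcal Y|s^d\le1$. Since this holds for every such $s$, the claim follows. ∎

For example, take $n$ incomparable nodes, unit weights, $\tau=1/2$, and all labels of size at most $k\le n$. Any surrogate of dimension $4k$ then has $cH\ge\frac12(n/k)^{1/4}$. Construction 1 has $c=O(k^2n^2)$, and it has $H=O(kn)$ on the box $[0,2n]^{4k}$, which always contains a minimizer. For fixed $k$, a polynomial dependence on $n$ is thus both necessary and sufficient in this dimension.

## 7 Application to Specific Losses

We now specialize to $\tau=1/2$, where $\ell$ is a weighted symmetric difference. Each label space below in which reports must be labels is pairwise determined, so Lemma 1 applies.

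### 7.1 Tree distance

The tree-distance loss [7, 14] charges the length of the path between the predicted and true vertices of a tree. Root the tree, and let $P$ consist of the other vertices. Identify each vertex with its set of ancestors in $P$, and let $c_v$ be twice the length of the edge above $v$. Then $\ell$ is the tree distance, and $k=1$.

**Corollary 1.** *For every finite tree with positive edge lengths, the tree-distance loss has an explicit calibrated polyhedral surrogate of dimension $4$.*

By comparison, the structured support vector machine uses one output per vertex. Fei and Luo [9] show that its argmax link is consistent for a tree metric only when the tree is a path.

### 7.2 Sparse sets and phylogenetic trees

When no two nodes are comparable and the weights are equal, $\ell$ is a multiple of the Hamming loss and width is cardinality. The ground set may be exponentially large. For instance, an unrooted phylogenetic tree on $t\ge4$ taxa, not necessarily binary, is determined by its nontrivial splits. There are at most $t-3$ of these, with equality for binary trees. The Robinson–Foulds distance counts the splits present in exactly one of two trees. A set of splits comes from a tree exactly when the splits are pairwise compatible [3], so this label space is pairwise determined and closed under subsets.

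**Corollary 2.** *For Hamming loss on $n$ classes, with labels of size at most $k$ and unrestricted reports, $\min\{n,2k-1\}\le\mathrm{ccdim}\le4k$. For the Robinson–Foulds distance on $t$ taxa, $t-3\le\mathrm{ccdim}\le4(t-3)$.*

### 7.3 Median graphs

Median graphs are a common generalization of trees, grids and hypercubes [1]. Barthélemy and Constantin [2] show that every finite median graph arises from a poset with a binary conflict relation. Its vertices are the closed conflict-free sets, and two are adjacent when they differ in one node.

In this representation, graph distance is the size of the symmetric difference. The vertex family is pairwise determined and contains all closed subsets of its members. An antichain $B$ in a vertex gives a cube of dimension $|B|$, namely the sets between ${\downarrow}B\setminus B$ and ${\downarrow}B$. Conversely, the nodes that vary over a cube are maximal in its largest set, so they form an antichain. Theorem 2 therefore gives the following.

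**Corollary 3.** *Let $\ell$ be the distance in a finite median graph whose largest cube has dimension $k\ge1$. Then $k\le\mathrm{ccdim}(\ell)\le O(k^9)$.*

## 8 Conclusion

We have shown that the prediction dimension of hierarchical classification is controlled by the width of the labels and the cost threshold. The number of nodes, the depth and the number of parents do not enter the upper bounds. Several quantitative questions remain.

**Sharper bounds.** We do not determine the exact dimension for tree distance, and a factor of about two separates the bounds in Theorem 1. The gap in Theorem 2 is larger. We know of no hierarchy that requires more than $O(k/\tau)$ outputs.

**Efficient surrogates.** Construction 1 and its link can be evaluated in time polynomial in $n$ and $k/\tau$. The surrogate of Theorem 2 is an existence result, and we give no useful bound on its evaluation time or its regret constant.

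**Dimension versus regret.** For sparse labels, Proposition 3 shows that keeping $cH$ bounded requires $\Omega(k\log(n/k))$ outputs, while Theorem 1 shows that consistency requires only $O(k)$. It would be useful to know the best constant at each dimension in between.
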